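# Optimal Scheduling of Lossy Observation Modes under LTL Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor reading may fail to arrive, and spending more energy on it makes this less likely. We study finite non-deterministic systems with several observation modes. A reading taken with effort $c$ has cost proportional to $c$ and, given the earlier readings, is lost with probability at most $2^{-c}$. Losses are detected, and they are not assumed independent of the hidden state. For every LTL formula that is enforceable without losses, we determine to first order the cost of enforcing it with probability $1-\delta$. The optimal cost of the first $n$ steps is either $(\kappa+o(1))n$ or $(\kappa+o(1))\,n\log^{(k)}n$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. The depth $k$ and the rational constant $\kappa$ are computable and do not depend on $\delta$. With a smaller constant, no positive probability of success can be guaranteed. Every depth occurs. If the loss probability decays as $c^{-\alpha}$ instead, a system of finite depth $k$ has optimal cost exponent $1+1/((1+\alpha)^k-1)$.

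## I. Introduction

A robot on a long mission must decide which sensors to use and how much to spend on each reading. A detector may return nothing, and a packet from a remote sensor may be dropped. Longer exposure or redundant transmission reduces this risk but does not remove it. Over an unbounded horizon, any fixed loss rate eventually produces arbitrarily long blackouts. The obvious remedy is to protect all readings so well that none is likely ever to be lost, at a cost of order $n\log n$ for $n$ steps. We ask how much of this cost is necessary.

Tesařová, Svoreňová, Barnat and Černá [1] introduced non-deterministic transition systems with priced observation modes and minimized the worst-case cost of satisfying a co-safe formula. They left infinite-time properties, infinite-time costs and probabilistic models as future work. For reliable sensors, $\omega$-regular control under long-run budgets is solved in [2], and the cost grows at most linearly. Paid observations of probabilistic systems or inputs are studied in [3], [4], where a purchased reading always arrives. Sensors with fixed error probabilities lead to partial-observation stochastic games [5], for which many questions are undecidable. Resilient synthesis [6]–[8] measures how many disturbances a controller tolerates, but the controller cannot pay to make them rarer.

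In this work, we add to the model of [1] modes whose reliability can be bought. The effort is fixed before each step, and a lost reading is recognized as lost. The only probabilistic assumption is a bound on the chance of a loss given the past readings. Guarantees must hold for all behaviors that respect this bound, including those that correlate losses with the hidden state.

For every finite system and every LTL formula enforceable without losses, we prove the following.

- Under the loss bound $2^{-c}$, the optimal cost is $(\kappa+o(1))\,n\log^{(k)}n$ or $(\kappa+o(1))n$, with computable $k$ and $\kappa$ (Theorem 1). No other superlinear rate is possible. For example, if cost $o(n\log n)$ suffices, then so does $O(n\log\log n)$.
- Under a polynomial loss bound, the same $k$ determines the optimal exponent (Theorem 2).

The closest earlier results come from communication theory. Spending very large energy after rare events gives iterated-exponential reliability on feedback channels; see Gallager and Nakiboğlu [9] and the work of Schalkwijk, Kailath, Kramer and Zigangirov discussed there. The same idea underlies power control for retransmissions [10], and a related trade-off appears in noisy computation with few rounds [11]. Our strategies use this idea. Those results concern a specific task with a given number of rounds. Here no such number is given: the controller steers the system, an adversary resolves the non-determinism, and the effect of a loss may persist forever. Our contribution is that a single computable integer nevertheless plays the role of the number of rounds, with a lower bound that matches in the leading constant. We also borrow the rare servicing of liveness obligations from [12], the combination of priorities with mean payoffs from [13], and the encoding of priorities by large rewards from [14].

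Sections II and III define the model and the two problems, which are solved in Sections IV and V. Section VI gives a system of every depth, and Section VII concludes.

## II. Preliminaries

### A. Notation

Logarithms are to base 2, and $\log^{(k)}$ is the $k$-fold iterate. We write $n\wedge\theta=\min(n,\theta)$. Besides linear programming duality and Azuma's inequality, we use two classical results.

**(LL)** A finite turn-based stochastic game with expected mean payoff has a value at every vertex. Both players have deterministic memoryless strategies that are optimal from every vertex [15].

**(BC)** Consider events adapted to a filtration. Almost surely, the number of the first $n$ events that occur and the sum of their conditional probabilities are either both bounded, or both unbounded with ratio tending to 1 [16, §12.15].

### B. System with lossy observation modes

**Definition 1 (System).** A non-deterministic transition system (NTS) has finite sets $S$ of states and $A$ of actions, an initial state $s_0$, non-empty successor sets $T(s,a)\subseteq S$, and a labeling of states by atomic propositions. It comes with finite sets $O$ of readings and $M$ of modes. Each mode $m$ has an observation function $\gamma_m\colon S\to O$ and a rational unit cost $g_m\ge0$. A mode is either *reliable* or *lossy*, and lossy modes have $g_m>0$.

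In step $t=1,2,\dots$ the controller chooses an action $a_t$, a mode $m_t$ and an integer *effort* $c_t\ge1$, with $c_t=1$ for reliable modes. The system moves to some $s_t\in T(s_{t-1},a_t)$. The controller receives $o_t=\gamma_{m_t}(s_t)$ or, if $m_t$ is lossy, possibly the loss symbol $o_t=\bot$. We put
$$\mathrm{cost}(n)=\sum_{t\le n}g_{m_t}c_t .$$

**Definition 2 (Strategy).** A strategy maps each sequence $o_1\dots o_{t-1}$ to $(a_t,m_t,c_t)$. Its *executions* are the sequences $(s_t,o_t)_{t\ge1}$ that can arise as above.

The *loss law* is either $f(c)=2^{-c}$ or $f(c)=c^{-\alpha}/2$ with $\alpha>0$. Both are convex, decreasing and at most $1/2$ on $[1,\infty)$.

**Definition 3 (Scenario).** A scenario for a strategy is a probability distribution on its executions such that, for all $t$,
$$\pi_t:=\Pr(o_t=\bot\mid o_1\dots o_{t-1})\le f(c_t).\tag{1}$$

Independent losses, combined with any scheduler for the non-determinism, form a scenario. So do losses that depend on the hidden state, as long as (1) holds.

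**Example 1.** A vehicle advances one cell per step on a two-lane road. Each cell has exactly one free lane, chosen non-deterministically. The state holds the free lanes of the next $k$ cells and an unobservable crash flag. The action is the lane for the next cell, and a wrong lane sets the flag forever. For $1\le r\le k$, a lossy mode of unit cost $g_r$ reports the next $r$ cells. One further mode is reliable, free and reports nothing.

### C. Specification

The specification is an LTL formula $\varphi$ over the atomic propositions. We use only that $\neg\varphi$ translates into a non-deterministic Büchi automaton [17]. We call $\varphi$ *enforceable* if some strategy satisfies it on all executions without losses. Otherwise every strategy has a scenario, concentrated on one execution, in which $\varphi$ fails. From now on $\varphi$ is enforceable.

## III. Problem Formulation

For $0<\delta<1$, a function $B$ is a *$\delta$-budget* if some strategy satisfies, in each of its scenarios,
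$$\Pr\big(\varphi\text{ holds and }\mathrm{cost}(n)\le B(n)\text{ for all }n\big)\ge1-\delta .$$
A property of the cost sequence is *unavoidable* if every strategy has a scenario in which almost every execution that satisfies $\varphi$ has this property. An unavoidable lower bound applies to $\delta$-budgets for every $\delta<1$.

**Problem 1 (Exponential loss law).** For $f(c)=2^{-c}$, find $\delta$-budgets and an unavoidable lower bound that agree to first order.

**Problem 2 (Polynomial loss law).** For $f(c)=c^{-\alpha}/2$, find the optimal growth exponent of the cost.

**Example 2.** In Example 1, let $\varphi$ say that the flag is never set. Without losses, the vehicle can use range $r$ once every $r$ steps and pay $\min_r g_r/r$ per step. Under that schedule, any single loss forces it to guess a lane. Section VI determines what it should do instead.

## IV. Optimal Control under the Exponential Loss Law

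We first remove the hidden state by a product construction. On the product we define finite games in which efforts are replaced by a few *levels*. Strategies of the controller in these games yield budgets, and strategies of its opponent yield matching lower bounds. The lemmas and Proposition 1 do not depend on the choice of loss law.

### A. Constructing the product

A *trace* is a sequence $(a_t,m_t,o_t)_{t\ge1}$ in which $\bot$ occurs only with lossy modes. A run $s_0s_1\dots$ is *compatible* with it if $s_t\in T(s_{t-1},a_t)$ and $o_t\in\{\gamma_{m_t}(s_t),\bot\}$ for all $t$. A trace is *good* if all compatible runs satisfy $\varphi$.

A Büchi automaton recognizes the traces that are not good by guessing a violating run. We determinize it into a parity automaton [18] and complement it. We run the result in parallel with the set of possible current states, and discard transitions that make this set empty.

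This gives a finite set $V$ with an initial vertex $v_0$ and a coloring $\Omega\colon V\to\mathbb N$. For every vertex and every $e=(a,m)$ there is a non-empty set of *possible* readings in $O$. Each of them determines a successor, and so does $\bot$ if $m$ is lossy. We use only two properties of this product:

- The infinite paths from $v_0$ correspond to the traces that have a compatible run (by König's lemma).
- Such a trace is good if and only if the highest color seen infinitely often is even.

**Lemma 1.** Fix a strategy. Every distribution on its reading sequences that follows paths of the product and satisfies (1) extends to a scenario in which, almost surely, $\varphi$ holds only if the trace is good.

*Proof.* Relate each trace to its compatible runs if it is good, and to its violating compatible runs otherwise. This relation is Borel, and every trace in question is related to some run. By the Jankov–von Neumann theorem [19, Thm. 18.1], it has a universally measurable selector. Attach the selected run to the random trace. ∎

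A *position* is a pair $x=(v,q)\in X:=V\times\{0,\dots,\max\Omega\}$, and $x_0=(v_0,0)$. If $e$ and $o$ lead from $v$ to $v'$, we write $x\cdot(e,o)=(v',\max(q,\Omega(v')))$. An *audit* reads $q$ and resets it to 0. Thus $q$ is the highest color since the last audit.

### B. Constructing the level games

**Definition 4 (Level games).** For $\ell\ge1$, the games $G_\ell$ and $R_\ell$ are played from $x_0$ by the controller and the environment. A round goes as follows.

1. At position $x$, the controller chooses $e=(a,m)$ and a level $j$, moving to the vertex $(x,e,j)$. Reliable modes have only level 0.
2. The environment may *pass*, moving to the vertex $(x,e)$. If $m$ is lossy and $j<\ell$, it may instead *jam*, moving to a coin vertex that belongs to $(x,e,j)$. With probability $p_j$ the coin takes its *loss edge* to $\langle x\cdot(e,\bot)\rangle$. Otherwise it moves to $(x,e)$.
3. At $(x,e)$, the environment chooses a possible reading $o$ and moves to $\langle x\cdot(e,o)\rangle$.
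4. At $\langle(v,q)\rangle$, the environment moves to position $(v,q)$, or audits and moves to $(v,0)$. The audit edge has priority $2\ell+2+q$.

The two games differ as shown below. All other weights and priorities are 0.

| | $G_\ell$ | $R_\ell$ |
|---|---|---|
| levels of lossy modes | $0,\dots,\ell$ | $1,\dots,\ell$ |
| $p_j$ | $1/2$ | $2^{-j}$ |
| weight of choosing $(a,m,j)$ | $g_m$ if $j=1$ | $g_m\max(j,1)$ |
| priority of choosing level $j\ge2$ | $2j-1$ | 0 |
| priority of a loss edge of level $j$ | $2j+2$ | 0 |

Even priorities favor the controller. In $G_\ell$, a loss at level $j$ thus justifies the use of level $j+1$. The vertex $(x,e)$ does not record the level, which will matter in the lower bound. Audits outrank all other edges, so:

**(A)** On a path with infinitely many audits, the highest priority seen infinitely often is even if and only if the trace is good.

An *end component* is a non-empty, strongly connected set of edges that contains both outgoing edges of each coin it meets. Its *top* is its highest priority. A *flow* is a non-zero, non-negative function on edges that is conserved at all vertices and splits at coins according to their probabilities. Every end component is the support of a flow, and the support of every flow is a union of end components. A flow is *quiet* if it uses only priority 0. Its *rate* is its total weight divided by its total mass through positions.

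For a memoryless strategy $\sigma$ of either player in a level game $\Gamma$, let $\Gamma^\sigma$ be the part of $\Gamma$ reachable from $x_0$ under $\sigma$.

**Definition 5.** A memoryless controller strategy $\sigma$ is *sound* if no end component of $\Gamma^\sigma$ has odd top. Its *price* is the largest rate of a quiet flow in $\Gamma^\sigma$. We let $\mathrm{val}(\Gamma)$ be the least price of a sound strategy, or $\infty$ if there is none, and put $\kappa_\ell=\mathrm{val}(G_\ell)$.

A memoryless environment strategy $\tau$ is *$\lambda$-blocking* if no end component of $\Gamma^\tau$ has positive even top and every quiet flow in $\Gamma^\tau$ has rate at least $\lambda$.

A sound strategy has a quiet flow, since a cycle without jams and audits has no positive even priority. Its price is the optimum of a rational linear program. Hence $\mathrm{val}(\Gamma)$ is computable, and rational when finite.

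**Lemma 2 (Duality).** Every level game $\Gamma$ has a $\mathrm{val}(\Gamma)$-blocking strategy.

*Proof.* There are finitely many memoryless strategies, so it suffices to find a $\lambda$-blocking one for each real $\lambda<\mathrm{val}(\Gamma)$.

Give an edge of priority $q\ge1$ the reward $(-1)^{q+1}H^q$. Give an edge of priority 0 that leaves a position its weight minus $\lambda$, and all other edges reward 0. For each end component, fix a flow with that support. Take $H$ so large that, whenever the top $q$ is positive, the total reward of this flow has sign $(-1)^{q+1}$.

Let the environment maximize the mean reward. By (LL) there are values $w$ and optimal memoryless strategies $\sigma,\tau$. The value is the minimum over successors at positions, the maximum at environment vertices, and the average at coins. Both $\sigma$ and $\tau$ choose edges that preserve it. Each $e$ has a level that cannot be jammed, so $w(x)\le w(x,e)$.

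Suppose $\sigma$ chooses $(e,j)$ at $x$. Then $w(x,e)\le w(x,e,j)=w(x)$, so $w(x,e)=w(x)$. The coin, if there is one, has value at most $w(x)$, and hence so does its loss successor. Thus no vertex of the round has value above $w(x)$, and $w\le w(x_0)$ throughout $\Gamma^\sigma$.

Suppose $\tau$ jams at $(x,e,j)$. Then the coin has value at least $w(x,e)$, and hence so does its loss successor. Both successors of the coin therefore have value at least $w(x)$. It follows that $w\ge w(x_0)$ throughout $\Gamma^\tau$.

A normalized flow in $\Gamma^\sigma$ is a stationary edge distribution for a randomized memoryless reply to $\sigma$. Its mean reward is therefore at most $w(x_0)$. Likewise, flows in $\Gamma^\tau$ have mean reward at least $w(x_0)$. If $w(x_0)\le0$, then $\sigma$ is sound with price at most $\lambda$, which is impossible. So all flows in $\Gamma^\tau$ have positive reward, and $\tau$ is $\lambda$-blocking. ∎

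### C. Constructing a strategy for the NTS

Let $\sigma$ be sound in a level game $\Gamma$ with top level $\ell$. Choose efforts $c_j(t)$ with $f(c_j(t))\le p_j$ for the lossy levels $j<\ell$. The *implementation* of $\sigma$ is the following strategy for the NTS.

In step $t$ it takes $(e,j_t)=\sigma(x_{t-1})$ and plays $e$, with effort $c_{j_t}(t)$ if the mode is lossy. It sets $x_t=x_{t-1}\cdot(e,o_t)$ and audits if $t$ is a power of two. A loss at level $\ell$ is a *breakdown*, after which it plays arbitrarily. Let $\theta\le\infty$ be the step of the first breakdown. Before it, all positions lie in $\Gamma^\sigma$.

**Proposition 1 (Correctness).** In every scenario, almost surely $\theta<\infty$ or $\varphi$ holds.

*Proof.* An execution without breakdown gives a path in $\Gamma^\sigma$, where deliveries are read as passes and losses as successful jams. Since $\pi_t\le1/2$, by (BC) a position with infinitely many losses almost surely has infinitely many deliveries. So the edges used infinitely often, together with the second edge of each coin they meet, form an end component. Its top is even, and by (A) the trace is good. ∎

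Let $\Gamma^\sigma_j$ be $\Gamma^\sigma$ without the audit edges and without the jams and coins of levels at least $j$.

**Lemma 3.** Let $0\le j\le\ell$, and let $z\colon X\to\mathbb R$ have non-positive mean under every flow of $\Gamma^\sigma_j$. There is a constant $K$, independent of the efforts and the scenario, such that
$$\sum_{t\le n\wedge\theta}z(x_{t-1})\le K(2+\log n)+K\sum_{t\le n\wedge\theta,\ j_t\ge j}\pi_t+Z_n,\tag{2}$$
where $Z_n$ is a martingale with $Z_0=0$ and increments bounded by $K$.

*Proof.* Linear programming duality gives a potential $\Phi$ on the vertices of $\Gamma^\sigma_j$ with three properties. It drops by at least $z(x)$ on the edge leaving a position $x$. It does not increase on edges of the environment. It does not increase in expectation at coins. Extend $\Phi$ to all positions without enlarging its range, and let $K=\max\Phi-\min\Phi$.

Consider a step $t\le\theta$ without audit. If the mode is lossy and $j_t<j$, then $\pi_t\le p_{j_t}$, so the outcome is a mixture of passing and jamming. Then $z(x_{t-1})+\Phi(x_t)-\Phi(x_{t-1})$ has non-positive conditional expectation. The same is true for a reliable mode. If $j_t\ge j$, the conditional expectation is at most $K\pi_t$. An audit adds at most $K$, and there are at most $1+\log n$ audits. Summing over $t$ gives (2). ∎

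**Lemma 4.** If $\sigma$ is sound in $\Gamma=G_\ell$, then every flow of $\Gamma^\sigma_0$ is quiet. For $1\le j<\ell$, no flow of $\Gamma^\sigma_j$ uses a level above $j$.

*Proof.* The even priorities in $\Gamma^\sigma_j$ are at most $2j$. By soundness, its end components contain no priority $2j+1$ or higher. ∎

Let $U_j(n)$ count the steps $t\le n\wedge\theta$ with $j_t\ge j$. Suppose that $\Gamma=G_\ell$ and that the efforts are non-decreasing in the level. Applying Lemma 3 to the indicator of levels above $j$ gives, for $1\le j<\ell$,
$$U_{j+1}(n)\le K(2+\log n)+K\sum_{t\le n\wedge\theta,\ j_t\ge j}f(c_j(t))+Z_n.\tag{3}$$

We call a sound strategy in $R_\ell$ *thrifty* if none of its quiet flows uses level $\ell$.

**Proposition 2 (Cost).** Let $f(c)=2^{-c}$ and $0<\delta<1$.

(a) A sound strategy of price $\lambda$ in $G_k$ gives a $\delta$-budget $\lambda n\log^{(k)}n+O(n\log^{(k+1)}n)$.

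(b) A thrifty strategy of price $\lambda$ in $R_\ell$ gives a $\delta$-budget $\lambda n+o(n)$.

*Proof.* At the top level use the effort $\lceil\log(t+1)+2\log\log(t+1)+D\rceil$. For large $D$, a breakdown has probability at most $\delta/2$. By Azuma's inequality and a union bound, there is $D'$ such that, with probability at least $1-\delta/2$, each martingale used below is at most $D'n^{2/3}$ for all $n$. Assume this event and $\theta=\infty$. All constants below are independent of the scenario.

(a) For $j=k-1,\dots,0$ put $c_j(t)=\max(1,\lceil\log c_{j+1}(t)\rceil)$. Then $c_j(t)\sim\log^{(k+1-j)}t$ and $f(c_j(t))\le1/c_{j+1}(t)$. Splitting the sum at $\sqrt n$ gives
$$\sum_{t\le n}f(c_j(t))=O\big(n/c_{j+1}(n)\big).$$
By (3), $U_j(n)=O(n/c_j(n))$ for $j\ge2$. So the levels $j\ge2$ cost $O(n)$ in total.

By Lemma 4, Lemma 3 applies with $j=0$ to the weight minus $\lambda$. The total weight of the first $n$ steps is thus at most $\lambda n+O(n/c_1(n))$, and level 1 costs at most $\lambda nc_1(n)+O(n)$. Level 0 costs $O(nc_0(n))$. Finally, $c_1(n)=\log^{(k)}n+O(\log^{(k+1)}n)$.

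(b) Use effort $j$ at each lossy level $j<\ell$. The flows of $\Gamma^\sigma_\ell$ are exactly the quiet flows. Apply Lemma 3 with $j=\ell$, once to the weight minus $\lambda$ and once to the indicator of level $\ell$. The total weight is at most $\lambda n+O(n^{2/3})$, and level $\ell$ is used $O(n^{2/3})$ times. So the cost is at most $\lambda n+O(n^{2/3}\log n)$. ∎

### D. Constructing a worst-case scenario

An arbitrary strategy chooses efforts and announces no levels. We therefore let the environment act without knowing the levels. We assign them afterwards, according to how often each move was made.

Let $\tau$ be $\lambda$-blocking in $\Gamma=G_\ell$. A *move* is a pair $u=(x,e)$ with $x$ in $\Gamma^\tau$, and $g_u$ is the unit cost of its mode. The move is *exposed* if $\tau$ jams $(x,e,j)$ for some $j$.

Given a strategy for the NTS, generate readings as follows. An exposed move with effort $c$ loses its reading with probability exactly $f(c)$. In all other cases, the reading that $\tau$ chooses at $(x,e)$ is delivered. The position is then updated, and audited if $\tau$ says so. By Lemma 1, this defines a scenario.

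The positions perform a walk in a finite multigraph. It has a *delivery arc* $d(u)$ for each move and a *loss arc* $l(u)$ for each exposed move, and each arc includes $\tau$'s audit decision.

Consider a strongly connected set of arcs that contains $d(u)$ whenever it contains $l(u)$. Suppose $\tau$ passes at level $j$ on all its lossy moves. Its *$j$-expansion* is obtained as follows:

- Replace $d(u)$ by the round through level $j$, or through level 0 if the mode is reliable.
- Replace $l(u)$ by the rounds through all levels that $\tau$ jams, including both edges of each coin.

The second edge of a coin leads to the vertex $u$, which lies on the round for $d(u)$. So the $j$-expansion is an end component of $\Gamma^\tau$.

Let $N_\xi$ and $N_u$ count the uses of an arc $\xi$ and of a move $u$ in the first $n$ steps. For exposed $u$, let $\bar c_u$ be the mean effort of these uses, and let $F_u$ be the sum of their loss probabilities. We have $F_u\le N_u/2$. By Jensen's inequality and (BC), almost surely
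$$N_uf(\bar c_u)\le F_u=O(1+N_{l(u)}),\qquad N_{l(u)}=O(1+N_{d(u)}).\tag{4}$$
Also $\bar c_u\le\mathrm{cost}(n)/(g_uN_u)$.

Fix an execution that satisfies (4) and has a good trace. It has only finitely many audits. Otherwise, by (A), the $\ell$-expansion of the arcs used infinitely often would have positive even top.

We take limits along an infinite sequence of times $n$, which we thin as needed. We may assume that each $N_\xi$ is bounded or tends to infinity, and that each frequency $N_\xi/n$ converges. Put $\nu_u=\lim N_u/n$. A finite walk splits into simple cycles and one simple path, and there are finitely many simple cycles. So we may also assume that each arc $\xi$ with $N_\xi\to\infty$ lies on a fixed cycle whose arcs $\xi'$ all satisfy $N_\xi=O(N_{\xi'})$.

Call a set $E$ of arcs *upward closed* if $N_\xi\to\infty$ for all $\xi\in E$, and if $\xi\in E$ and $N_\xi=O(N_{\xi'})$ imply $\xi'\in E$. Such a set has no audits, and each of its arcs lies on a cycle within it. By (4), it contains $d(u)$ whenever it contains $l(u)$.

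**Lemma 5.** Let $E_1,\dots,E_\ell$ be upward closed, and let $E_1$ contain all arcs of positive limiting frequency. Suppose that
$$j<\ell,\quad u\text{ exposed},\quad d(u)\in E_j\quad\Longrightarrow\quad l(u)\in E_{j+1}.\tag{5}$$
Then $E_1$ has no loss arc, and $\sum_{u\text{ exposed}}\nu_ug_u\ge\lambda$. In particular, $\lambda<\infty$.

*Proof.* Let $P(j)$ be the statement that $\tau$ passes at level $j$ on every lossy $u$ with $d(u)\in E_j$. Then $P(\ell)$ holds, because level $\ell$ cannot be jammed.

Assume $P(j)$ for some $j\ge1$. We claim that no $u$ with $l(u)\in E_j$ is jammed at a level $j-1$ or higher. Otherwise, take the $j$-expansion of the strongly connected component of $E_j$ that contains $l(u)$. Let $J\ge j-1$ be its highest jammed level. It has no audits, and all its levels are at most $J+1$. Its top is therefore $2J+2$, which contradicts that $\tau$ is blocking.

For $j\ge2$, the claim and (5) give $P(j-1)$. By induction $P(1)$ holds, and the claim for $j=1$ says that $E_1$ has no loss arc.

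The limiting frequencies are conserved at every position and sum to 1. They are carried by delivery arcs in $E_1$. Route them through level 1 at exposed moves and through level 0 at all other moves. At all these vertices $\tau$ passes, by $P(1)$ and by the definition of exposure. We obtain a quiet flow in $\Gamma^\tau$ of rate $\sum_{u\text{ exposed}}\nu_ug_u$, which is at least $\lambda$. ∎

**Proposition 3 (Optimality).** Let $f(c)=2^{-c}$ and $\lambda\le\infty$.

(a) If $G_k$ has a $\lambda$-blocking strategy, then $\liminf\mathrm{cost}(n)/(n\log^{(k)}n)\ge\lambda$ is unavoidable.

(b) If $R_\ell$ has a $\lambda$-blocking strategy, then $\liminf\mathrm{cost}(n)/n\ge\lambda$ is unavoidable.

*Proof.* (a) Use the scenario above with $\ell=k$, and fix an execution as above. Put $\Lambda_j=\log^{(k+1-j)}n$, so that $\Lambda_{j+1}=2^{\Lambda_j}$ and $\Lambda_k=\log n$. We may assume that the lower limit is finite. Take a sequence of times that attains it, thinned so that the following limits exist in $[0,\infty]$, and put
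$$E_j=\Big\{\xi:\ \lim\frac{\log(n/N_\xi)}{\Lambda_j}<1\Big\},\qquad 1\le j\le k.$$
These sets are upward closed, and $E_1$ contains the arcs of positive frequency.

To check (5), let $u$ be exposed with $d(u)\in E_j$ and $j<k$. For some $\varepsilon>0$, eventually $N_u\ge n/\Lambda_{j+1}^{1-\varepsilon}$. Hence
$$\bar c_u=O\big(\Lambda_1\Lambda_{j+1}^{1-\varepsilon}\big)=o(\Lambda_{j+1}).$$
By (4), $N_{l(u)}\ge n2^{-o(\Lambda_{j+1})}$, so $l(u)\in E_{j+1}$. Thus Lemma 5 applies.

Now let $u$ be exposed with $\nu_u>0$. Since $l(u)\notin E_1$ and $n2^{-\Lambda_1}\ge1$, (4) gives
$$N_u2^{-\bar c_u}\le n2^{-(1-o(1))\Lambda_1}.$$
Hence $\bar c_u\ge(1-o(1))\Lambda_1$. Along our sequence, therefore,
$$\lim\frac{\mathrm{cost}(n)}{n\Lambda_1}\ge\sum_{u\text{ exposed}}\nu_ug_u\ge\lambda .$$

(b) Read a lossy effort $c$ as level $\min(c,\ell)$, and generate readings by the blocking strategy and the coins of $R_\ell$. This satisfies (1), so Lemma 1 gives a scenario. Almost surely the edges used infinitely often form an end component. By (A), a good trace then has finitely many audits. By the law of large numbers at the coins, every limit point of the edge frequencies is then a quiet flow. The cost of a step is at least its weight, which proves the bound. ∎

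### E. Computing the optimal cost

It remains to find a game in which the two bounds meet at the right scale.

**Lemma 6.**

(a) $\kappa_1<\infty$.

(b) If $\kappa_k=0$, then $\kappa_{k+1}<\infty$.

(c) If $\kappa_{|X|+2}<\infty$, then some $R_\ell$ with $\ell\ge2$ has a thrifty strategy of price $\mathrm{val}(R_\ell)$.

*Proof.* (a) As $\varphi$ is enforceable, the controller wins the parity game on $V$ without losses. It has a memoryless winning strategy [20]. Play this strategy in $G_1$, with level 1 for lossy modes. End components without audits have top 0. The others have even top, by (A) applied to a path that traverses all their edges forever.

(b) Take a sound strategy of price 0 in $G_k$ and raise every lossy level by one. The resulting graph in $G_{k+1}$ is the same up to renaming. Consider an end component.

- If it has an audit, the parity of its top is unchanged.
- Suppose it has a loss edge but no audit. Then its top is even exactly when its highest level exceeds the highest level of its loss edges by at most one. The shift preserves this.
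- If it has neither, it was quiet. As the price was 0 and lossy modes have positive cost, it used only level 0. So it is still quiet.

Hence the new strategy is sound.

(c) Let $\sigma$ be sound in $\Gamma=G_{|X|+2}$. Being memoryless, it omits some level $j\in\{1,\dots,|X|+1\}$. Map its lossy levels below $j$ to 1 and those above $j$ to 2. The graph of the resulting strategy in $R_2$ is a subgraph of $\Gamma^\sigma$, and its audits have the same parities, so the strategy is sound. Its quiet flows are flows of $\Gamma^\sigma_j$, so it is thrifty by Lemma 4. Renaming level 2 as $\ell$ shows that $\mathrm{val}(R_\ell)$ is bounded over $\ell\ge2$.

Let $\sigma_\ell$ be a sound strategy of least price in $R_\ell$. Pass to a subsequence on which, at each position, the choice of $e$ is constant and the level is either constant or tends to infinity. Let $Y$ be the set of positions where it tends to infinity. For large $\ell$ in the subsequence, obtain $\sigma'_\ell$ by raising the levels on $Y$ to $\ell$.

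This only removes jams, so $\sigma'_\ell$ is sound. Its graph and coin probabilities do not depend on $\ell$. If it had a quiet flow through $Y$, the same flow would have unbounded rate under the strategies $\sigma_\ell$. So $\sigma'_\ell$ is thrifty. Its quiet flows have the same rates as under $\sigma_\ell$, so its price is $\mathrm{val}(R_\ell)$. ∎

**Algorithm 1.**

1. For $k=1,\dots,|X|+1$, compute $\kappa_k$. At the first $k$ with $\kappa_k>0$, return $(k,\kappa_k)$.
2. Otherwise, search $\ell=2,3,\dots$ for a thrifty strategy of price $\mathrm{val}(R_\ell)$, and return $(\infty,\mathrm{val}(R_\ell))$.

We call the first component of the output the *depth*.

**Theorem 1.** Consider a finite NTS with reliable and lossy modes, an enforceable LTL formula, and the scenarios of Definition 3 with $f(c)=2^{-c}$. Algorithm 1 terminates with a pair $(k,\kappa)$, where $\kappa\ge0$ is rational, and $\kappa>0$ if $k<\infty$. Put $h(n)=n\log^{(k)}n$ if $k<\infty$, and $h(n)=n$ otherwise. Then:

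1. For every $0<\delta<1$, there is a $\delta$-budget $(\kappa+o(1))h(n)$.
2. The bound $\liminf\mathrm{cost}(n)/h(n)\ge\kappa$ is unavoidable.

*Proof.* By Lemma 6(a) and (b), a value returned in step 1 is finite. If step 2 is reached, then $\kappa_{|X|+2}<\infty$, and the search ends by Lemma 6(c). The first claim follows from Proposition 2. The second follows from Lemma 2 and Proposition 3. ∎

*Complexity.* The product has size exponential in a polynomial of $|S|$ and doubly exponential in $|\varphi|$. Step 1 can enumerate memoryless strategies and solve linear programs, in time exponential in a polynomial of the product size. We give no time bound for step 2, which is needed only for the constant in the linear case. The resulting controller stores a position and a clock.

## V. Optimal Control under the Polynomial Loss Law

The games $G_\ell$ do not mention the loss law. The depth is therefore a property of the system and the formula, and it also solves Problem 2.

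**Theorem 2.** In the setting of Theorem 1, replace the loss law by $f(c)=c^{-\alpha}/2$ with $\alpha>0$. If the depth $k$ is finite, put
$$\beta=\frac1{(1+\alpha)^k-1}.$$
Then for all $\varepsilon>0$ and $0<\delta<1$ there is a $\delta$-budget $O(n^{1+\beta+\varepsilon})$, and $\mathrm{cost}(n)\ge n^{1+\beta-o(1)}$ is unavoidable. If the depth is infinite, there is a $\delta$-budget $O(n)$ for every $0<\delta<1$.

*Proof.* Let $k<\infty$. For $b>0$ put $b_j=b((1+\alpha)^j-1)$. Then $b_0=0$, $b_{j+1}=b_j+\alpha(b+b_j)$ and $b_k=b/\beta$.

*Upper bound.* Take $b$ slightly above $\beta$, so that $b_{k-1}<1<b_k$. Implement a sound strategy of $G_k$ with $c_0(t)=1$ and $c_j(t)=\lceil Dt^{b+b_{j-1}}\rceil$ for $j\ge1$, where $D\ge1$. Then $f(c_j(t))\le D^{-\alpha}t^{b_{j-1}-b_j}$.

We claim that $\mathbb E\,U_j(n)=O(n^{1-b_{j-1}})$ for $1\le j\le k$, uniformly in $D$ and the scenario. This is trivial for $j=1$. Given the claim for $j$, the steps $2^i\le t<2^{i+1}$ contribute $O(D^{-\alpha}2^{i(1-b_j)})$ to the expectation of
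$$\sum_{t\le\theta,\ j_t\ge j}f(c_j(t)).$$
For $j<k$, summing over $i\le\log n$ and using (3) proves the claim for $j+1$. For $j=k$, summing over all $i$ bounds the probability of a breakdown by $O(D^{-\alpha})$. Choose $D$ so that this is at most $\delta/2$.

By the claim, $\mathbb E\,\mathrm{cost}(n\wedge\theta)=O(n^{1+b})$. Markov's inequality at the powers of two, with a union bound, gives a $\delta$-budget $O(n^{1+b}\log^2n)$.

*Lower bound.* We have $\kappa_{k+1}=\infty$, since otherwise Proposition 2(a) would contradict Theorem 1. Take an $\infty$-blocking strategy in $G_{k+1}$, and use the scenario of Section IV-D with the polynomial law.

Suppose that an execution with a good trace satisfies (4) and has $\mathrm{cost}(n)\le n^{1+b}$ along an infinite sequence of times, for some $0<b<\beta$. After thinning, put
$$E_{j+1}=\Big\{\xi:\ \lim\frac{\log(n/N_\xi)}{\log n}\le b_j\Big\},\qquad0\le j\le k.$$
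These sets are upward closed because $b_k<1$, and $E_1$ contains the arcs of positive frequency.

Let $u$ be exposed with $d(u)\in E_{j+1}$ and $j<k$. Then $N_u\ge n^{1-b_j-o(1)}$ and $\bar c_u\le n^{b+b_j+o(1)}$. By (4), $N_{l(u)}\ge n^{1-b_{j+1}-o(1)}$, so (5) holds. Lemma 5 now contradicts $\lambda=\infty$.

*Infinite depth.* Implement the thrifty strategy in $R_2$ from the proof of Lemma 6(c), with efforts $1$ and $\lceil D\sqrt t\,\rceil$. Apply (2) with $j=2$ to the indicator of level 2. The sum on its right side has expectation $\Pr(\theta\le n)\le1$, so $\mathbb E\,U_2(n)\le K(3+\log n)$. Summing over dyadic intervals bounds the probability of a breakdown by $O(D^{-\alpha})$. Level 2 has expected cost $O(\sqrt n\log n)$ up to step $n\wedge\theta$, and the other levels cost $O(n)$. Markov's inequality at the powers of two completes the proof. ∎

## VI. Case Study

**Proposition 4.** The vehicle of Examples 1 and 2 has depth $k$ and constant $\kappa=g_k$.

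*Proof.* As the product, take the known part of the road ahead, of length $i\in\{0,\dots,k\}$, together with a bit that records whether a crash is possible. This bit is the color. A delivered reading of range $r$ changes $i\ge1$ to $\max(i-1,r)$, and a loss or the blind mode changes it to $i-1$. A wrong lane, or any step with $i=0$, sets the bit forever.

In $G_k$, let the controller take the free lane and use range $k$ at level $k+1-i$. Length 0 is never reached, so all audits are even. Consider an end component without audits whose least length is $i<k$. It contains a loss edge of level $k-i$, which outranks all its levels. If its least length is $k$, it is quiet. So the strategy is sound, and its price is $g_k$.

Let the environment deliver any fixed possible reading and audit exactly in color 1. At length $i\ge1$, let it jam exactly the levels $j\le k-i$. End components of color 1 have odd top. Consider one of color 0, with least length $i\ge1$. At that length it uses neither the blind mode nor a jammed level, so it uses a level of at least $k+1-i$. Its loss edges start at greater lengths and have level at most $k-i-1$. If $i<k$, its top is therefore odd. If $i=k$, it has no loss edge and always uses range $k$ at a level of at least 1. So no end component has positive even top, and every quiet flow has rate $g_k$. The strategy is $g_k$-blocking.

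Propositions 2(a) and 3(a) now give matching bounds. ∎

Under the exponential law, a look-ahead of one cell thus costs $\Theta(n\log n)$, two cells cost $\Theta(n\log\log n)$, and each further cell adds one more logarithm to the iteration. Losses also change which mode is best. Without them, the vehicle uses the range that minimizes $g_r/r$ and switches it off between readings. With them, it is asymptotically optimal to use the longest range in every step, whatever its unit cost.

## VII. Conclusion and Future Work

For finite non-deterministic systems with detected losses, we have determined the asymptotic sensing cost of every enforceable LTL formula. One computable depth fixes the rate of growth under both loss laws. Under the exponential law, a finite game also gives the exact leading constant.

The budgets hold in particular for independent losses. The general lower bounds use the freedom in Definition 3 to correlate the hidden run with the losses, including later ones. If hidden choices must be made without that correlation, some systems may be cheaper, and their classification remains open. So do the case of undetected wrong readings and the exact complexity of computing the depth.
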